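# Policy Iterations in Continuous Time and Space: A Short Proof of the Fundamental Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) alternates between computing the value of a policy and acting greedily with respect to that value. Lee and Sutton proved that differential and integral PI, applied to a general system of ordinary differential equations, generate admissible and monotonically improving policies. They also gave three sets of conditions for convergence to a solution of the Hamilton–Jacobi–Bellman equation (HJBE). We prove all of these statements using only calculus and, for convergence in a metric, the axiom of choice. The main step is a one-line inequality between consecutive value functions in which no policy appears. It yields the HJBE directly, without the closed-graph and policy-convergence hypotheses of the original theorem. A counting argument replaces the theorems of Bessaga and Banach.

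## 1 Introduction

Policy iteration (PI) attacks an optimal control or reinforcement learning (RL) problem by repeating two steps. *Evaluation* finds the value function (VF) of the current policy, and *improvement* chooses a policy that is greedy for that VF. The method is due to Howard (1960). In continuous time and space (CTS), evaluation can use a differential Bellman equation (BE) (Leake and Liu, 1967; Kleinman, 1968; Saridis and Lee, 1979) or an integral BE (Vrabie and Lewis, 2009).

Lee and Sutton (2021), cited below as [LS], treated both versions in one framework. It allows non-affine dynamics, unbounded action spaces and any discount factor in $(0,1]$, and it does not require a stabilizing initial policy. Their main result is the set of fundamental properties in [LS, §4], namely Theorems 4.1, 4.2, 4.5, 4.6 and 4.9 with Proposition 4.3. The proofs pass through nine auxiliary statements, Banach's fixed point theorem, and its converse by Bessaga (1959). To obtain the Hamilton–Jacobi–Bellman equation (HJBE) from convergent gradients, they assume that the policies converge as well and that the argmax correspondence has a closed graph.

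### 1.1 Main Contributions

We prove every statement just listed, under the same or weaker hypotheses, from two short lemmas. There are three simplifications.

1. **The policies are eliminated before any limit is taken.** Reflecting one value gradient through the previous one gives the two-sided inequality (9). It shows both that fixed points solve the HJBE and that limits do.
2. **The contraction metric is written down.** One step of PI deletes one element from a forward orbit, so a signed count of the orbit provides the metric. No fixed point theorem is needed.
3. **Continuity of the PI operator is used at one state at a time.** Uniform convergence is then not needed to identify the limit.

### 1.2 Organization

§2 sets up the problem and states the two lemmas. §3 recalls the algorithms, §4 states the results, and §5 concludes. Appendix A compares the argument with earlier ones and credits its sources. Appendix B contains all the proofs, which use no result of [LS].

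### 1.3 Notations and Terminologies

Gradients are row vectors. Inequalities between functions are pointwise, "$\doteq$" marks a definition, and $|S|$ is the size of a finite set $S$. On $\mathbb R^l$, locally uniform convergence is the same as uniform convergence on compact sets.

## 2 Preliminaries

### 2.1 RL Problem in Continuous Time and Space

Let $\mathcal X\doteq\mathbb R^l$ and $\mathcal U\subseteq\mathbb R^m$. The dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$ and the reward $r:\mathcal X\times\mathcal U\to\mathbb R$ are continuous. Fix $\gamma\in(0,1]$ and put $\alpha\doteq-\ln\gamma$. A *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$. Its trajectory from $x$ solves

$$\dot X_t=f(X_t,\pi(X_t)),\qquad X_0=x, \tag{1}$$

and its cumulative reward and VF are

$$\mathfrak R_t\doteq\int_0^t\gamma^s\,r(X_s,\pi(X_s))\,ds,\qquad v_\pi(x)\doteq\lim_{t\to\infty}\mathfrak R_t. \tag{2}$$

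The policy is *admissible* if $v_\pi$ is finite everywhere, and $\mathcal V_{\mathsf a}$ is the set of VFs of admissible policies. The Hamiltonian is

$$h(x,u,p)\doteq r(x,u)+p\,f(x,u).$$

We keep the standing hypotheses of [LS, §2].

**Assumption.**

1. *For each policy and initial state, (1) has a unique solution on $[0,\infty)$.*
2. *The reward has a maximum $r_{\max}$, which is $0$ if $\gamma=1$.*
3. *$\mathcal V_{\mathsf a}$ is nonempty and its members are $\mathrm C^1$.*
4. *There is a continuous map $u_*$ such that $u_*(x,p)$ maximizes $h(x,\cdot,p)$ over $\mathcal U$ for all $(x,p)$.*

Put $\bar v\doteq r_{\max}/\alpha$ if $\gamma<1$, and $\bar v\doteq0$ if $\gamma=1$. Since $r\le r_{\max}$ and $\int_0^\infty\gamma^sr_{\max}\,ds=\bar v$, the limit in (2) exists in $[-\infty,\infty)$, and

$$v_\pi\le\bar v,\qquad \lim_{t\to\infty}\gamma^t\,\bar v=0. \tag{3}$$

The maximized Hamiltonian

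$$H(x,p)\doteq\max_{u\in\mathcal U}h(x,u,p)=h(x,u_*(x,p),p)$$

is continuous. A function $\pi:\mathcal X\to\mathcal U$ is *maximal for* $v\in\mathrm C^1$ if

$$h(x,\pi(x),\nabla v(x))=H(x,\nabla v(x))\qquad\forall x\in\mathcal X. \tag{4}$$

For example, $x\mapsto u_*(x,\nabla v(x))$ is a maximal policy for $v$.

### 2.2 Bellman Equations with Boundary Condition

For a policy $\pi$ and a fixed horizon $\eta>0$, the integral BE, the differential BE and the boundary condition require, respectively, that for every initial state $x$,

$$v(x)=\mathfrak R_\eta+\gamma^\eta\,v(X_\eta), \tag{5}$$

$$\alpha\,v(x)=h(x,\pi(x),\nabla v(x)), \tag{6}$$

$$\lim_{t\to\infty}\gamma^t\,v(X_t)=0. \tag{7}$$

The first lemma is the classical verification argument.

**Lemma 2.1 (Verification).** *Let $\pi$ be a policy and $v\in\mathrm C^1$.*

**a.** *If $v$ satisfies (7) and one of (5), (6), then $v=v_\pi$.*

**b.** *If $\pi$ is admissible, then $v_\pi$ satisfies (5), (6) and (7).*

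**c.** *If $v\le\bar v$, $\alpha v\le H(\cdot,\nabla v)$ and $\pi$ is maximal for $v$, then $v\le v_\pi$. In particular, $\pi$ is admissible.*

### 2.3 Policy Improvement and the HJBE

The HJBE is

$$\alpha\,v(x)=H(x,\nabla v(x))\qquad\forall x\in\mathcal X. \tag{8}$$

The second lemma bounds the error in (8) after one improvement, using only the old and new gradients.

**Lemma 2.2 (Reflection).** *Let $v\in\mathcal V_{\mathsf a}$, and let $w$ be the VF of a maximal policy for $v$. Then $w\in\mathcal V_{\mathsf a}$, $v\le w$, and*

$$2H(\cdot,\nabla v)-H(\cdot,\,2\nabla v-\nabla w)\;\le\;\alpha\,w\;\le\;H(\cdot,\nabla w). \tag{9}$$

## 3 Policy Iterations

Differential PI (DPI) and integral PI (IPI) start from an admissible policy $\pi_0$ and perform the following steps for $i=1,2,\dots$

- **Policy Evaluation.** Find $v_i\in\mathrm C^1$ that solves, for $\pi=\pi_{i-1}$, the BE (6) in DPI or the BE (5) in IPI.
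- **Policy Improvement.** Choose any maximal policy $\pi_i$ for $v_i$.

As in [LS, §4], $v_i$ is required to satisfy (7) under $\pi_{i-1}$ whenever $\pi_{i-1}$ is admissible. The improvement step of IPI in [LS] omits from $h$ a drift term independent of $u$, which leaves the maximizers unchanged.

The *PI operator* $\mathcal T:\mathcal V_{\mathsf a}\to\mathcal V_{\mathsf a}$ sends $v$ to the VF of a maximal policy for $v$. Following [LS], that policy is taken to be $\pi_i$ when $v=v_i$. The choice is in fact immaterial (Remark B.1).

## 4 Fundamental Properties of Policy Iterations

Let $\langle v_i\rangle$ and $\langle\pi_i\rangle$ be generated by DPI or IPI, and put $\hat v_*\doteq\sup_iv_i$. The first theorem is [LS, Theorems 4.1 and 4.2].

**Theorem 4.1 (Monotone Convergence).**

**a.** *For each $i\ge1$, $\pi_{i-1}$ is admissible, $v_i=v_{\pi_{i-1}}$ and $v_i\le v_{i+1}$.*

**b.** *The function $\hat v_*$ is finite and lower semicontinuous, and $v_i\to\hat v_*$ pointwise. The convergence is uniform on every compact set on which $\hat v_*$ is continuous. It is therefore locally uniform if $\hat v_*$ is continuous.*

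### 4.1 Convergence towards an HJB Solution

For $\Omega\subseteq\mathcal X$, let $d_\Omega(v,w)\doteq\sup_{x\in\Omega}|v(x)-w(x)|$. Parts a–d of the next theorem contain, in order, Proposition 4.3 and Theorems 4.5, 4.6 and 4.9 of [LS].

**Theorem 4.2 (Convergence to the HJBE).**

**a.** *Every fixed point of $\mathcal T$ solves the HJBE.*

**b.** *Suppose $\mathcal T$ has a unique fixed point $v^*$. Then there is a complete metric $d$ on $\mathcal V_{\mathsf a}$ with $d(\mathcal Tv,\mathcal Tw)\le\frac12d(v,w)$ for all $v,w$, and $v_i\to v^*$ in $d$.*

**c.** *Suppose $\hat v_*\in\mathcal V_{\mathsf a}$ and $\mathcal T$ is continuous under $d_\Omega$ for every compact $\Omega$ (one-point sets suffice). Then $\hat v_*$ is a fixed point of $\mathcal T$ and $v_i\to\hat v_*$ locally uniformly. If $\mathcal T$ has a unique fixed point $v^*$, then $\hat v_*=v^*$.*

**d.** *Suppose $\langle\nabla v_i\rangle$ converges locally uniformly. Then $\hat v_*$ is a $\mathrm C^1$ solution of the HJBE, and $v_i\to\hat v_*$ and $\nabla v_i\to\nabla\hat v_*$ locally uniformly. If, in addition, $\langle\pi_i\rangle$ converges pointwise to $\pi_*:\mathcal X\to\mathcal U$, then $\pi_*$ is maximal for $\hat v_*$.*

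**Remark 4.3.** Part d does not use the closed-graph hypothesis [LS, Assumption 4.7]. Convergence of the policies [LS, Assumption 4.8b] enters only in its last sentence. Convergence of the gradients remains a hypothesis, as it is in [LS].

### 4.2 Optimality of the HJB Solution

The optimality statements of [LS, Corollaries E.3 and E.5] also follow.

**Corollary 4.4.** *Assume one of the following.*

1. *$\mathcal T$ has a unique fixed point, and the hypothesis of Theorem 4.2c holds for every admissible $\pi_0$.*
2. *The HJBE has at most one $\mathrm C^1$ solution, and the hypothesis of Theorem 4.2d holds for every admissible $\pi_0$.*

*Then $v_*\doteq\hat v_*$ does not depend on $\pi_0$. It is the greatest element of $\mathcal V_{\mathsf a}$, the only fixed point of $\mathcal T$, and the VF of every policy that is maximal for it.*

## 5 Conclusions

After verification, the general convergence theory of DPI and IPI rests on two facts about a single step. The step does not decrease the VF, which gives the pointwise limit and the contraction metric. It also satisfies (9), which gives the HJBE. Neither fact requires a bound on the actions. The specialized case studies of [LS, §5] are not treated here.

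## References

Bessaga, C. (1959). On the converse of the Banach "fixed-point principle". *Colloq. Math.* 7, 41–43.

Ehring, T., Azmi, B., and Haasdonk, B. (2025). On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994.

Gim, M., Yang, H. J., and Kim, Y. (2026). Certified approximation of probabilistic reachable sets via parabolic Hamilton–Jacobi–Isaacs equations. arXiv:2611.40565.

Gomes, D. A., Guo, X., Kim, Y., Tran, H. V., and Zhang, Y. P. (2026). Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678.

Howard, R. A. (1960). *Dynamic Programming and Markov Processes.* MIT Press.

Jachymski, J. (2000). A short proof of the converse to the contraction principle and some related results. *Topol. Methods Nonlinear Anal.* 15(1), 179–186.

Jacka, S. D., and Mijatović, A. (2015). On the policy improvement algorithm in continuous time. arXiv:1509.09041.

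Kleinman, D. (1968). On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13(1), 114–115.

Kundu, S., and Kunisch, K. (2020). Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints. arXiv:2004.03558.

Leake, R. J., and Liu, R.-W. (1967). Construction of suboptimal control sequences. *SIAM J. Control* 5(1), 54–63.

[LS] Lee, J., and Sutton, R. S. (2021). Policy iterations for reinforcement learning problems in continuous time and space — fundamental theory and methods. *Automatica* 126, 109421. With appendices: arXiv:1705.03520.

Puterman, M. L., and Brumelle, S. L. (1979). On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4(1), 60–69.

Saridis, G. N., and Lee, C.-S. G. (1979). An approximation theory of optimal control for trainable manipulators. *IEEE Trans. Syst. Man Cybern.* 9(3), 152–159.

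Tang, W., Tran, H. V., and Zhang, Y. P. (2023). Policy iteration for the deterministic control problems — a viscosity approach. arXiv:2301.00419.

Vrabie, D., and Lewis, F. L. (2009). Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks* 22(3), 237–246.

## Appendix A. Highlights and Related Works

The table compares the ingredients of the two proofs.

| Conclusion | In [LS] | Here |
|---|---|---|
| Admissibility and improvement | Lemmas 2.1, 2.3, 2.6; Proposition 2.4; Theorems 2.5, 2.7 | The identity (B.1) |
| Convergence in a metric | Lemma I.2; Bessaga's theorem; Banach's theorem | A signed count of orbits |
| The limit is a fixed point | Dini's theorem; Lemma I.1; continuity on compact sets | Continuity on one-point sets |
| The limit solves the HJBE | Lemma I.3; a limit policy; the closed graph of the argmax | Integration along a segment; inequality (9) |

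**Verification and monotone limits.** We claim no new idea in Lemma 2.1 or Theorem 4.1. The lemma condenses the standard argument used in [LS, §2], whose martingale form appears in Jacka and Mijatović (2015). Theorem 4.1b is proved by Dini's argument. The use of a continuous PI operator goes back to Leake and Liu (1967).

**Identifying the limit.** Viewing a greedy action as a supporting affine function underlies the interpretation of PI as Newton's method (Puterman and Brumelle, 1979). Gomes et al. (2026) use the Newton form, which contains no controls, for suitably smooth $H$.

The closest argument we know is that of Gim, Yang and Kim (2026, §B.2). They bound the residual by a constant times the difference of consecutive gradients, using a Lipschitz bound in $p$ that is uniform over policies. No such bound is assumed here, since $f$ may be unbounded in $u$. The reflection in (9) needs neither that bound nor a derivative of $H$. It is an elementary convexity device, though we have not seen it used for this purpose.

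Kundu and Kunisch (2020) and Ehring, Azmi and Haasdonk (2025) treat control-affine problems through equicontinuity of the gradients. Tang, Tran and Zhang (2023) modify the iteration by a discrete viscosity term.

**The metric.** Choosing a representative for each class of merging orbits is Bessaga's (1959) idea. The formula $d(v,w)=\varphi(v)+\varphi(w)$ comes from Jachymski's (2000) short proof of Bessaga's theorem, where $\varphi$ is obtained by extending partial solutions of a functional inequality with Zorn's lemma. We define $\varphi$ by one formula, using the folklore signed count of sets that differ in finitely many elements. This removes the extension argument, although the axiom of choice is still used.

## Appendix B. Proofs

### B.1 Proofs in §2

**Proof of Lemma 2.1.** Along the trajectory of $\pi$ from $x$, let $M(t)\doteq\mathfrak R_t+\gamma^tv(X_t)$. Then $M(0)=v(x)$, and the chain rule gives

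$$M'(t)=\gamma^t\big[\,h(X_t,\pi(X_t),\nabla v(X_t))-\alpha\,v(X_t)\,\big]. \tag{B.1}$$

By uniqueness, $s\mapsto X_{t+s}$ is the trajectory from $X_t$.

**a.** Either BE gives $M((k+1)\eta)=M(k\eta)$ for all integers $k\ge0$. For (6) this follows from (B.1). For (5), apply the equation at the state $X_{k\eta}$ and multiply by $\gamma^{k\eta}$. Hence $v(x)=M(k\eta)$, which tends to $v_\pi(x)$ by (7).

**b.** Take $v=v_\pi$, which is $\mathrm C^1$. Then $\gamma^tv(X_t)$ is the tail $v_\pi(x)-\mathfrak R_t$ of the convergent integral (2). So (7) holds and $M$ is constant. The equalities $M(0)=M(\eta)$ and $M'(0)=0$ are (5) and (6).

**c.** By (4) and (B.1), $M'\ge0$. Thus $v(x)\le M(t)\le\mathfrak R_t+\gamma^t\bar v$, and the right side tends to $v_\pi(x)$ by (3). ∎

**Proof of Lemma 2.2.** Let $\pi$ be the maximal policy, so that $w=v_\pi$. We have $v\le\bar v$ by (3), and $\alpha v\le H(\cdot,\nabla v)$ by Lemma 2.1b and $h\le H$. Lemma 2.1c now gives $w\in\mathcal V_{\mathsf a}$ and $v\le w$.

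Fix $x$, and put $p\doteq\nabla v(x)$ and $q\doteq\nabla w(x)$. The affine function $\ell\doteq h(x,\pi(x),\cdot)$ lies below $H(x,\cdot)$ and agrees with it at $p$. Therefore

$$H(x,q)\;\ge\;\ell(q)\;=\;2\ell(p)-\ell(2p-q)\;\ge\;2H(x,p)-H(x,2p-q).$$

By Lemma 2.1b, $\ell(q)=\alpha w(x)$, so this is (9). ∎

### B.2 Proofs in §4

**Proof of Theorem 4.1.** **a.** If $\pi_{i-1}$ is admissible, then $v_i=v_{\pi_{i-1}}$ by Lemma 2.1a. By Lemma 2.2, $\pi_i$ is then admissible and $v_i\le v_{\pi_i}$. Induction from $\pi_0$ proves the claim.

**b.** The sequence is nondecreasing and bounded above by $\bar v$, so it converges pointwise to $\hat v_*\le\bar v$. Each set $\{\hat v_*>c\}=\bigcup_i\{v_i>c\}$ is open, so $\hat v_*$ is lower semicontinuous. Suppose $\hat v_*$ is continuous on a compact set $\Omega$, and let $\varepsilon>0$. The compact sets $\{x\in\Omega:\hat v_*(x)-v_i(x)\ge\varepsilon\}$ decrease and have empty intersection, so they are eventually empty. ∎

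**Proof of Theorem 4.2.** **a.** When $w=v$, both outer terms of (9) equal $H(\cdot,\nabla v)$.

**b.** Call two subsets of $\mathcal V_{\mathsf a}$ equivalent if they differ in finitely many elements, and choose one representative from each class. For a set $S$ with representative $A$, put

$$N(S)\doteq|S\setminus A|-|A\setminus S|.$$

Deleting an element of $S$ preserves its class and lowers $N$ by exactly one.

Let $O(v)\doteq\{v,\mathcal Tv,\mathcal T^2v,\dots\}$. Lemma 2.2 gives $v\le\mathcal Tv\le\mathcal T^nv$ for $n\ge1$, so $\mathcal T^nv=v$ forces $v=v^*$. Hence $O(\mathcal Tv)=O(v)\setminus\{v\}$ for every $v\ne v^*$. Consequently the function

$$\varphi(v^*)\doteq0,\qquad\varphi(v)\doteq2^{N(O(v))}\quad(v\ne v^*)$$

satisfies $\varphi(\mathcal Tv)\le\frac12\varphi(v)$ for all $v$.

Put $d(v,v)\doteq0$, and $d(v,w)\doteq\varphi(v)+\varphi(w)$ for $v\ne w$. This is a metric, because $\varphi$ is nonnegative and has only one zero. For $v\ne w$,

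$$d(\mathcal Tv,\mathcal Tw)\le\varphi(\mathcal Tv)+\varphi(\mathcal Tw)\le\tfrac12\,d(v,w).$$

Since $v_{i+1}=\mathcal Tv_i$, we get $d(v_i,v^*)=\varphi(v_i)\le2^{1-i}\varphi(v_1)\to0$.

For completeness, let $\langle w_n\rangle$ be a Cauchy sequence that is not eventually constant. Each term differs from some later term, so $d(w_n,v^*)=\varphi(w_n)\le\sup_{k>n}d(w_n,w_k)\to0$.

**c.** Fix $x$. By Theorem 4.1b, $v_i\to\hat v_*$ under $d_{\{x\}}$. Continuity of $\mathcal T$ gives

$$(\mathcal T\hat v_*)(x)=\lim_i(\mathcal Tv_i)(x)=\lim_iv_{i+1}(x)=\hat v_*(x).$$

As $\hat v_*\in\mathcal V_{\mathsf a}$ is continuous, the convergence is locally uniform by Theorem 4.1b.

**d.** The locally uniform limit $g\doteq\lim_i\nabla v_i$ is continuous. Letting $i\to\infty$ in $v_i(x+z)-v_i(x)=\int_0^1\nabla v_i(x+sz)\,z\,ds$ gives

$$\hat v_*(x+z)-\hat v_*(x)=\int_0^1g(x+sz)\,z\,ds=g(x)\,z+o(\|z\|).$$

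So $\hat v_*\in\mathrm C^1$ with $\nabla\hat v_*=g$, and $v_i\to\hat v_*$ locally uniformly by Theorem 4.1b.

Now take $(v,w)=(v_i,v_{i+1})$ in (9). Both outer terms tend pointwise to $H(\cdot,g)$, and the middle term tends to $\alpha\hat v_*$. This is the HJBE.

Finally, if $\pi_i(x)\to\pi_*(x)\in\mathcal U$, let $i\to\infty$ in $h(x,\pi_i(x),\nabla v_i(x))=H(x,\nabla v_i(x))$. Continuity of $h$ and $H$ gives (4) for $\pi_*$ and $\hat v_*$. ∎

**Proof of Corollary 4.4.** By Theorem 4.2 and the assumed uniqueness, every admissible $\pi_0$ leads to the same limit $v_*\le\bar v$, a $\mathrm C^1$ solution of the HJBE. Since $v_{\pi_0}=v_1\le v_*$ and $\pi_0$ is arbitrary, $v_*$ is an upper bound of $\mathcal V_{\mathsf a}$.

Let $\pi_*$ be a maximal policy for $v_*$. By Lemma 2.1c it is admissible and $v_*\le v_{\pi_*}$. Hence $v_*=v_{\pi_*}\in\mathcal V_{\mathsf a}$ and $\mathcal Tv_*=v_*$. There is no other fixed point, by hypothesis in case 1 and by Theorem 4.2a in case 2. ∎

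**Remark B.1 (The choice in $\mathcal T$).** All maximal policies for a given $v$ have the same VF. To see this, let $u$ maximize $h(x,\cdot,p)$, take any row vector $z$, and put $u_t\doteq u_*(x,p+tz)$. Adding the inequalities

$$h(x,u,p)\ge h(x,u_t,p),\qquad h(x,u_t,p+tz)\ge h(x,u,p+tz)$$

gives $z\,[f(x,u_t)-f(x,u)]\ge0$ for $t>0$. Let $t\downarrow0$. Since $z$ is arbitrary, $f(x,u)=f(x,u_0)$. Both actions attain $H(x,p)$, so $r(x,u)=r(x,u_0)$ as well. Maximal policies for $v$ therefore share their trajectories and rewards, and $\mathcal T$ does not depend on the run.
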